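# Follow-the-Perturbed-Leader with Hybrid Perturbations Achieves Best-of-Both-Worlds on Every Combinatorial Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FTPL) accesses a combinatorial action set only through linear optimization. Its Best-of-Both-Worlds (BOBW) guarantees in semi-bandits, however, stop at matroids, which excludes shortest paths and matchings. We remove this restriction. For any family of actions containing at most $m$ of $d$ base arms, FTPL with the sum of an exponential and a rare Pareto perturbation has adversarial regret $O(m\sqrt{dT\log(ed/m)})$. Its stochastic regret is $O(m^2\log(ed/m)\sum_j\log T/\Delta_j)$ plus a term independent of $T$, and the optimal action need not be unique. The usual Fréchet-type perturbations of index $2$ also achieve BOBW on every action set. The stability condition behind earlier analyses already fails on a graph with three paths, so we instead control the estimated gaps directly. Finally, we construct shortest-path instances on which all these policies have regret $\Omega(m^2d\log T/\Delta)$, however they are scaled. Our stochastic bound is thus tight for this class up to the factor $\log(ed/m)$, and the class loses a factor of order $m$ against hybrid regularization.

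## 1 Introduction

In a combinatorial semi-bandit problem, an agent is given a set $\mathcal A\subseteq\{0,1\}^d$ of actions, each containing at most $m\le d$ base arms. At round $t\in[T]$ it selects $a_t\in\mathcal A$, incurs the loss $\langle a_t,\ell_t\rangle$ with $\ell_t\in[0,1]^d$, and observes the losses of the selected base arms. Paths, matchings and spanning trees are typical examples.

A policy has a Best-of-Both-Worlds (BOBW) guarantee (Bubeck and Slivkins, 2012) if its regret is $O(\sqrt T)$ for adversarial losses and $O(\log T)$ for stochastic losses, without knowing which it faces. Follow-the-Regularized-Leader (FTRL) with a hybrid regularizer has this guarantee on every action set (Zimmert et al., 2019), but it solves a convex program over $\operatorname{conv}\mathcal A$ in each round. Follow-the-Perturbed-Leader (FTPL) needs only linear optimization (Kalai and Vempala, 2005). With geometric resampling, it has $O(\sqrt T)$ adversarial regret on every action set (Neu and Bartók, 2016).

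BOBW results for FTPL have advanced one structure at a time: multi-armed bandits (Honda et al., 2023; Lee et al., 2024), $m$-sets (Zhan et al., 2025; Chen et al., 2026), and most recently matroids (Chen and Honda, 2026).

Two observations of Lee et al. (2025) bear on the general case. First, they proposed hybrid perturbations, combining Gumbel-type and Fréchet-type behavior, as a possible replacement for hybrid regularizers. Second, they found that a heavy left tail violates the stability condition of the standard analysis. We show that outside matroids their counterexample reappears even for nonnegative perturbations. We also show that their proposal nevertheless succeeds.

**Contribution.** Write $\Lambda=\log(ed/m)$. To our knowledge, the following is the first BOBW guarantee for FTPL on general combinatorial action sets.

**Proposition 1.1 (upper bound, informal).** *On every action set, FTPL with an exponential–Pareto perturbation has adversarial regret $O(m\sqrt{d\Lambda T})$ and stochastic regret with leading term $O(m^2\Lambda\sum_j\log T/\Delta_j)$, for any number of optimal actions.*

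The adversarial bound has the same order as that of Neu and Bartók (2016). The factor $m^2$ in the stochastic bound is absent on matroids, but it is necessary in general.

**Proposition 1.2 (lower bound, informal).** *On some shortest-path instances, FTPL with i.i.d. perturbations of tail index $2$ has stochastic regret $\Omega(m^2d\log T/\Delta)$, whatever the constant in its learning rate.*

The table compares leading terms, with every gap replaced by the smallest gap $\Delta$.

| Policy | Action sets | Adversarial | Stochastic |
|---|---|---|---|
| FTRL (Zimmert et al., 2019) | all | $\sqrt{mdT}$ | $md\log T/\Delta$ |
| FTPL (Neu and Bartók, 2016) | all | $m\sqrt{d\Lambda T}$ | no logarithmic bound |
| FTPL (Chen and Honda, 2026) | matroids | $\sqrt{mdT}$ | $d\log T/\Delta$ |
| FTPL (Theorem 3.1) | all | $m\sqrt{d\Lambda T}$ | $m^2d\Lambda\log T/\Delta$ |
| Lower bound (Theorem 4.2) | paths | | $m^2d\log T/\Delta$ |

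## 2 Preliminaries

We identify actions with subsets of $[d]$ and assume that every base arm belongs to some action. Expectation and probability given the history before round $t$ are denoted by $\mathbb E_t$ and $\Pr_t$. Given this history, $\ell_t$ is independent of the agent's randomness in round $t$. Put $\mu_t=\mathbb E_t\ell_t$ and
$$\mathrm{Reg}(T)=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle a_t-a,\ell_t\rangle .$$
We write $h=m\Lambda$, so $h\ge m$. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

The adversarial setting imposes nothing further. For the stochastic setting, fix $\mu\in[0,1]^d$ and define
$$\Delta(y)=\langle y,\mu\rangle-\min_{a\in\mathcal A}\langle a,\mu\rangle,\qquad \varepsilon_t=\max_{a,b\in\mathcal A}\langle a-b,\mu_t-\mu\rangle,\qquad C=\mathbb E\sum_{t=1}^T\varepsilon_t .$$
I.i.d. losses with mean $\mu$ have $C=0$, and $C>0$ allows corruption. In all cases
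$$\mathrm{Reg}(T)\le\mathbb E\sum_{t=1}^T\Delta(a_t)+C.\tag{1}$$

Let $\mathcal A^*=\{a\in\mathcal A:\Delta(a)=0\}$, assume $\mathcal A^*\ne\mathcal A$, and let $\Delta\le m$ be the smallest positive gap. Let $J$ consist of the base arms that belong to some suboptimal action and are missing from some optimal action. For $j\in J$, put
$$\Delta_j=\min\{\Delta(a):a\notin\mathcal A^*,\ j\in a\}.$$
If the optimal action is unique, $J$ is its complement.

### 2.1 The Follow-the-Perturbed-Leader policy

With $\hat L_t=\sum_{s<t}\hat\ell_s$, FTPL plays
$$a_t=\operatorname*{arg\,min}_{a\in\mathcal A}\langle a,\hat L_t-r_t/\eta_t\rangle,\qquad \eta_t=\frac1{\sigma\sqrt t},$$
where the coordinates of $r_t$ are i.i.d. from a distribution $\mathcal D$ with a density. Let $w_{t,j}=\Pr_t[j\in a_t]$.

Geometric resampling repeats this selection with fresh perturbations and records the number $M_{t,j}$ of repetitions until $j$ is selected. The estimator is $\hat\ell_{t,j}=a_{t,j}M_{t,j}\ell_{t,j}$. A round takes at most $d+1$ linear optimizations in expectation (Neu and Bartók, 2016). Since $M_{t,j}$ is geometric with mean $1/w_{t,j}$,
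$$\mathbb E_t\hat\ell_t=\mu_t,\qquad \mathbb E_t\hat\ell_{t,j}^{\,k}\le k!\,w_{t,j}^{1-k}.\tag{2}$$

Let $L_t^*=\min_{a\in\mathcal A}\langle a,\hat L_t\rangle$. The *estimated gap* of an action is $g_t(a)=\langle a,\hat L_t\rangle-L_t^*$. An action with $g_t(a)=0$ is a *leader*.

### 2.2 Assumptions on perturbations

**Definition 2.1.** The class $\mathfrak F$ consists of distributions with a density $f$, a bounded hazard function $f/(1-F)$, and constants $c_1,c_2>0$ such that
$$c_1(1+x)^{-2}\le\Pr[r>x]\le\Pr[|r|>x]\le c_2(1+x)^{-2}\qquad(x\ge0).$$

This class contains the Fréchet, Pareto and Student-$t$ distributions of index $2$. It also contains the Laplace–Pareto and symmetric Pareto distributions of Lee et al. (2025).

### 2.3 Standard analysis techniques

Write $w_t=\phi(\eta_t\hat L_t)$ and $\phi_j'=\partial\phi_j/\partial\lambda_j$. Previous proofs show that $-\phi_j'/\phi_j$ decays as the inverse of the scaled estimated gap of $j$. They then apply the self-bounding argument of Zimmert and Seldin (2021). This decay fails on a graph with four edges.

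**Proposition 2.2.** *Let $\mathcal A=\{\{1\},\{2,3\},\{2,4\}\}$, $\mathcal D\in\mathfrak F$ and $\lambda=(0,c,0,0)$. Then $-\phi_3'(\lambda)/\phi_3(\lambda)$ stays bounded away from zero as $c\to\infty$.*

To see why, subtract $r_2$ from the perturbations of all three actions. They become $r_1-r_2$, $r_3$ and $r_4$. The leader now has a symmetric heavy-tailed perturbation, as in the counterexample of Lee et al. (2025), whatever the left tail of $\mathcal D$.

## 3 BOBW guarantee with hybrid perturbations

Let $X_j$ be standard exponential, let $N_j$ be Bernoulli with mean $1/d$, and let $\Pr[P_j>x]=x^{-2}$ for $x\ge1$, all independent. We use
$$r_j=X_j+hN_jP_j,\qquad \sigma=\sqrt{d/\Lambda}.\tag{3}$$
The exponential part keeps the policy stable. The Pareto part affects one base arm per round on average, and is large enough to compete with the exponential perturbation of an entire action.

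**Theorem 3.1.** *On every action set, FTPL with (3) satisfies*
$$\mathrm{Reg}(T)\lesssim m\sqrt{d\Lambda T}$$
*in the adversarial setting. In the stochastic setting it satisfies*
$$\mathrm{Reg}(T)\lesssim m^2\Lambda\sum_{j\in J}\frac{\log T}{\Delta_j}+\Big(\frac{m^2d\Lambda}{\Delta}+C\Big)\log\frac{2m}{\Delta}.$$

The proof of the stochastic bound never differentiates $\phi$. Its main step uses only the following property.

**Definition 3.2.** For $B\ge m$ and $v\ge1$, a policy is *$(B,v)$-exploring* if
$$w_{t,j}\ge\frac{mht}{v\,(g_t(a)+B\sqrt t)^2}\qquad\text{for all }t,\ a\in\mathcal A,\ j\in a.\tag{4}$$

For $\delta\ge\Delta$ such that $S_\delta=\{a\in\mathcal A:\Delta(a)\ge\delta\}$ is nonempty, and for real $n\ge1$, define
$$\gamma_t(\delta)=\max\Big\{1,\ \frac{\min_{a\in S_\delta}g_t(a)}{B\sqrt t}\Big\},\qquad U_n(\gamma)=\min\{\gamma^{-2},\,n^2\gamma^{-4}\}.$$

**Theorem 3.3 (growth of estimated gaps).** *Consider any $(B,v)$-exploring policy with nonnegative estimates satisfying (2). Put $t_0=\lceil(vB/h)^2\rceil$ and $R=v^2B^2/\Delta+C$. Then*
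$$\delta\,\mathbb E\sum_{t=t_0}^TU_n(\gamma_t(\delta))\lesssim R+\frac{v^2B^2\log n}{\delta}.$$

The difficulty is that $\gamma_t(\delta)$ involves a minimum over exponentially many noisy estimates. We smooth this minimum with the coordinatewise entropy, bound its drift at each temperature, and integrate over temperatures. The optimal actions enter through an unsmoothed minimum, which is why their number plays no role.

**Remark 3.4.** The entropy smoothing is that of Component Hedge and online mirror descent (Koolen et al., 2010; Audibert et al., 2014), used here only in the analysis. Exploration inversely proportional to a squared estimated gap goes back to Seldin and Slivkins (2014). Zhan et al. (2026) study estimated gaps of Tsallis-INF through a Lyapunov function. For FTRL in multi-armed bandits, multiple optimal arms were handled by Ito (2021) and Jin et al. (2023). Dann et al. (2023) give a different route to BOBW, which runs a base policy inside a meta-algorithm.

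## 4 FTPL with general Fréchet-type perturbations

Theorem 3.3 also applies to the perturbations already used in the literature.

**Theorem 4.1.** *Let $\mathcal D\in\mathfrak F$ and $\sigma>0$. On every action set, FTPL satisfies*
$$\mathrm{Reg}(T)\lesssim\Big(\frac{md}{\sigma}+\sigma\sqrt{md}\Big)\sqrt T$$
*in the adversarial setting, and*
$$\mathrm{Reg}(T)\lesssim\Big(\sigma+\frac{m^2\Lambda}{\sigma}\Big)^2\frac{d\log T}{\Delta}+c_0(1+C)$$
*in the stochastic setting. The hidden constants depend only on $\mathcal D$, and $c_0$ depends only on $(\mathcal D,\sigma,m,d,\Delta)$.*

Taking $\sigma=m\sqrt\Lambda$ gives the leading stochastic term $m^2d\Lambda\log T/\Delta$. The adversarial bound is then larger than that of Theorem 3.1 by a factor of at least $\sqrt m$, a loss that the hybrid perturbation avoids.

For the lower bound, define the tail ratio
$$\kappa(\mathcal D)=\frac{\limsup_{x\to\infty}x^2\Pr[|r|>x]}{\liminf_{x\to\infty}x^2\Pr[r>x]}.$$
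The distribution in (3) belongs to $\mathfrak F$ and has $\kappa=1$. Every example after Definition 2.1 has $\kappa\le2$.

Join a source to a sink by $K+1$ internally disjoint routes. One is a path of $m$ edges. Each of the other $K$ is a *chain* of $m$ consecutive pairs of parallel edges. The actions are the source–sink paths, so $d=m(2K+1)$. Losses are independent Bernoulli variables, with mean $1/2-\Delta/m$ on the first route and $1/2$ elsewhere. Every suboptimal action has gap $\Delta$.

**Theorem 4.2.** *Let $m,K\ge1$ and $0<\Delta\le m/3840$. On this instance, for every $\mathcal D\in\mathfrak F$ and $\sigma>0$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\gtrsim\frac{m^2d}{\kappa(\mathcal D)\,\Delta}.$$
*The hidden constant is absolute, and $\mathcal D$ and $\sigma$ may depend on the instance.*

The reason is that each chain edge needs of order $m^2/\Delta^2$ observations per doubling of time. A single path could visit $m$ rarely observed edges at once. Independent heavy tails, however, typically produce one large coordinate at a time, and so reach at most one such edge.

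## 5 Conclusion

FTPL achieves BOBW on every combinatorial action set. Adding a rare Pareto term to the exponential perturbation gives logarithmic stochastic regret while preserving the order of the classical adversarial bound. Theorem 4.2 shows that i.i.d. perturbations of this type cannot match the stochastic rate of hybrid FTRL.

Two gaps remain. Our adversarial bound exceeds the minimax rate $\sqrt{mdT}$ by a factor $\sqrt{m\Lambda}$, and our stochastic upper and lower bounds differ by a factor $\Lambda$. The lower bound does not cover correlated or data-dependent perturbations.

## Appendix A: Adversarial regret

For $I\subseteq[d]$, let $Y_I$ be the largest sum of at most $m$ of the numbers $|r_j|$, $j\in I$. Put $Y=Y_{[d]}$. The next lemma combines the arguments of Abernethy et al. (2015) and Neu and Bartók (2016). We keep the term $g_{T+1}(a)$ because the lower bound needs it.

**Lemma A.1.** *If the hazard function is at most $\rho$, then for every $a\in\mathcal A$,*
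$$\mathbb E\sum_{t=1}^T\langle a_t-a,\ell_t\rangle+\mathbb E\,g_{T+1}(a)\le\Big(\frac{4\rho md}{\sigma}+2\sigma\,\mathbb EY\Big)\sqrt T.$$

*Proof.* Let $p$ and $p'$ be the action distributions at $\hat L_t$ and $\hat L_{t+1}$, both with learning rate $\eta_t$. Fix an action $b$. Raising losses outside $b$ cannot decrease its probability.

For $j\in b$, given the other perturbations, the event that $b$ is selected is either empty or of the form $\{r_j>\theta\}$. Raising coordinate $j$ by $\hat\ell_{t,j}$ raises $\theta$ by $\eta_t\hat\ell_{t,j}$. The hazard bound, applied to one coordinate at a time, gives
$$p'(b)\ge p(b)\,e^{-\rho\eta_t\langle b,\hat\ell_t\rangle}.$$
Let $\Phi_t(L)=\mathbb E_r\min_b\langle b,L-r/\eta_t\rangle$, with $1/\eta_0=0$. Then
$$\Phi_t(\hat L_{t+1})-\Phi_t(\hat L_t)\ge\sum_bp'(b)\langle b,\hat\ell_t\rangle\ge\langle w_t,\hat\ell_t\rangle-\rho\eta_tm\sum_jw_{t,j}\hat\ell_{t,j}^2.$$
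By (2), the right side has expectation at least $\mathbb E\langle a_t,\ell_t\rangle-2\rho\eta_tmd$.

Also $|\Phi_t-\Phi_s|\le|1/\eta_t-1/\eta_s|\,\mathbb EY$. Hence the left sides sum to at most $L_{T+1}^*+2\,\mathbb EY/\eta_T$. Finally, use $L_{T+1}^*=\langle a,\hat L_{T+1}\rangle-g_{T+1}(a)$, unbiasedness, and $\sum_t\eta_t\le2\sqrt T/\sigma$. ∎

## Appendix B: Proof of Theorem 3.3: growth of estimated gaps

Write $\beta_t=B\sqrt t$. In this appendix, sums over time run over $t_0\le t\le T$. Since $\Delta\le m\le\min\{h,B\}$,
$$m\le R,\qquad m(t_0-1)\le R,\qquad \beta_{t_0}\le2R.\tag{5}$$

### B.1 A smoothed minimum

Let $H(y)=\sum_jy_j\log(e/y_j)$. Jensen's inequality gives $0\le H\le h$ on $\operatorname{conv}\mathcal A$. For nonempty $S\subseteq\mathcal A$ and $x>0$, define
$$V_x^S(L)=\min_{y\in\operatorname{conv}S}\Big\{\langle y,L\rangle-\frac xhH(y)\Big\}.$$
This function is nonincreasing and $1$-Lipschitz in $x$, and
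$$\min_{a\in S}\langle a,L\rangle-x\le V_x^S(L)\le\min_{a\in S}\langle a,L\rangle.\tag{6}$$

**Lemma B.1.** *Let $y$ be the minimizer defining $V_x^S(L)$.*

*(i) For $z\in[0,\infty)^d$, put $\xi=\frac xh\sum_jy_j(1-e^{-hz_j/x})$. Then*
$$0\le\xi\le V_x^S(L+z)-V_x^S(L)\le\langle y,z\rangle,\qquad \xi\ge\langle y,z\rangle-\frac h{2x}\sum_jy_jz_j^2.$$

*(ii) If $A$ is a random element of $S$ with mean $y$, then for $1\le k\le10$,*
$$\mathbb E\Big(\langle A,L\rangle-\min_{a\in S}\langle a,L\rangle\Big)^k\lesssim x^k.$$

*Proof.* Discard the coordinates that occur in no action of $S$. The remaining coordinates of $y$ are positive, because $H$ has infinite slope at zero.

(i) Evaluating the new objective at $y$ gives the upper bound $\langle y,z\rangle$. By first-order optimality, every $y'\in\operatorname{conv}S$ satisfies
$$\langle y',L\rangle-\frac xhH(y')\ge V_x^S(L)+\frac xh\sum_j\Big(y_j'\log\frac{y_j'}{y_j}-y_j'+y_j\Big).$$
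Add $\langle y',z\rangle$ and minimize the right side over all $y'\ge0$. The minimum is $V_x^S(L)+\xi$. The last claim follows from $1-e^{-u}\ge u-u^2/2$.

(ii) Put $\iota(a)=\sum_{j\in a}\log(1/y_j)$. If $\Pr[A=a]>0$, both directions $\pm(a-y)$ are feasible at $y$. Therefore
$$\langle a-y,L\rangle=\frac xh\sum_j(a_j-y_j)\log\frac1{y_j}\le\frac xh\,\iota(a).$$
Since $\langle y,L\rangle\le\min_{a\in S}\langle a,L\rangle+x$, it suffices to bound the moments of $\iota(A)/h$.

Apply the AM–GM inequality to the numbers $y_j^{-1/2}$, $j\in A$, padded with ones to length $m$. This gives
$$\mathbb Ee^{\iota(A)/(2m)}\le1+\frac1m\mathbb E\sum_{j\in A}y_j^{-1/2}=1+\frac1m\sum_j\sqrt{y_j}\le1+\sqrt{d/m}\le e^\Lambda.$$
As $\Lambda\ge1$, Jensen's inequality yields $\mathbb Ee^{\iota(A)/(2h)}\le e$. ∎

**Lemma B.2.** *Let $x\ge\beta_t$ and $\min_{a\in S}g_t(a)\le8x$. The minimizer $y$ defining $V_x^S(\hat L_t)$ satisfies*
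$$h\,\mathbb E_t\sum_jy_j\hat\ell_{t,j}^2+\mathbb E_t\langle y,\hat\ell_t\rangle^2\lesssim\frac{vx^2}t.\tag{7}$$
*If moreover $x=\beta_t$ and $t\ge t_0$, then*
$$\mathbb E_t\langle y,\hat\ell_t\rangle^k\lesssim\frac{v\beta_t^k}t\qquad(2\le k\le6).\tag{8}$$

*Proof.* Take $A$ as in Lemma B.1(ii). For $2\le k\le6$, that lemma together with (2) and (4) gives
$$\mathbb E_t\sum_jy_j\hat\ell_{t,j}^{\,k}\le k!\,\mathbb E_A\sum_{j\in A}w_{t,j}^{1-k}\le k!\,m\,\mathbb E_A\Big(\frac{v(g_t(A)+\beta_t)^2}{mht}\Big)^{k-1}\lesssim m\Big(\frac{vx^2}{mht}\Big)^{k-1}.$$
Since $\|y\|_1\le m$, Hölder's inequality then gives
$$\mathbb E_t\langle y,\hat\ell_t\rangle^k\lesssim m\Big(\frac{vx^2}{ht}\Big)^{k-1}.$$
Taking $k=2$ and using $m\le h$ proves (7). For (8), use in addition that $v\beta_t^2/(ht)\le\beta_t$ when $t\ge t_0$. ∎

### B.2 The drift at one scale

We compare the smoothed minimum over $S_\delta$ with a reference value $\Gamma_t$, attained at a point $c_t$. There are two choices.

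- **Reference I**, used only for $\delta=\Delta$. Set $\Gamma_t=\min_{b\in\mathcal A^*}\langle b,\hat L_t\rangle$, and let $c_t$ be a minimizing action.
- **Reference II**, used for any $\delta$. Set $\Gamma_t=\min\{\min_{b\in\mathcal A^*}\langle b,\hat L_t\rangle,\ V_{\beta_t}^{S_\Delta}(\hat L_t)\}$, and let $c_t$ be a minimizer defining the smaller term.

For both choices,
$$\Gamma_{t+1}\le\Gamma_t+\langle c_t,\hat\ell_t\rangle.\tag{9}$$
For the smoothed term, this follows from Lemma B.1(i) and monotonicity in $x$.

Fix a scale $s\ge1$ and put
$$x_t=s\beta_t,\qquad G_t=\min_{a\in S_\delta}g_t(a),\qquad W_t=3x_t+\Gamma_t-V_{x_t}^{S_\delta}(\hat L_t).$$
Let $y_t$ be the minimizer in the last term, and abbreviate $\gamma_t=\gamma_t(\delta)$. Each round $t\ge t_0$ is of one of two types.

**(a) $\Gamma_t\le L_t^*$.** This always holds for Reference II. By (6) we also have $\Gamma_t\ge L_t^*-\beta_t$, and hence
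$$2x_t-G_t\le W_t\le4x_t-G_t.$$
Moreover, $c_t$ satisfies (8). If $c_t$ is an optimal action, it is a leader, and Lemma B.2 applies to $S=\{c_t\}$. Otherwise (6) gives $\min_{S_\Delta}g_t\le\beta_t$, and the lemma applies to $S=S_\Delta$.

**(b) $\Gamma_t>L_t^*$.** Then we are using Reference I and every leader is suboptimal. Thus $G_t=0$ and $W_t\ge3x_t$.

Define
$$\Psi_x(W)=\int_0^{W_+}\min\{1,u/x\}\,du.$$
This function is nonincreasing in $x$. Its derivative in $W$ lies in $[0,1]$ and is $(1/x)$-Lipschitz. Write $\Psi_t=\Psi_{x_t}(W_t)$ and $\pi_t=\Psi_{x_t}'(W_t)$. In both types of round,
$$\gamma_t\le s\quad\Longrightarrow\quad W_t\ge x_t\quad\Longrightarrow\quad\pi_t=1.\tag{10}$$

**Lemma B.3.** *For $t\ge t_0$, with an absolute implied constant,*
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-\pi_t\Delta(y_t)+\Delta(c_t)+\varepsilon_t+O\Big(\frac{vBs}{\sqrt t}\min\{1,s/\gamma_t\}^4\Big).$$

*Proof.* Write $x=x_t$. Let $\xi$ be as in Lemma B.1(i) for $y=y_t$ and $z=\hat\ell_t$, and put $\zeta=\langle c_t,\hat\ell_t\rangle+2x/t$. Since $x_{t+1}-x_t\le x/(2t)$, inequality (9) and the Lipschitz property of $V$ give $W_{t+1}\le W_t+\zeta-\xi$. Therefore
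$$\Psi_{t+1}\le\Psi_x(W_t+\zeta-\xi).$$

*Suppose $G_t\le8x$.* Then $s/\gamma_t\ge1/8$. In a round of type (a), smoothness and $\zeta,\xi\ge0$ give
$$\Psi_{t+1}-\Psi_t\le\pi_t(\zeta-\xi)+\frac{\zeta^2+\xi^2}{2x}.$$
In a round of type (b), the same bound holds without $\zeta^2$. This is because $\pi_t=1$ and $\Psi_x(W_t+\zeta-\xi)\le\Psi_x(W_t-\xi)+\zeta$.

By (7), and by (8) in type (a), the quadratic term has conditional expectation $O(vx/t)$. By Lemma B.1(i) and (7),
$$\mathbb E_t(\zeta-\xi)\le\langle c_t-y_t,\mu_t\rangle+O(vx/t)\le\Delta(c_t)-\Delta(y_t)+\varepsilon_t+O(vx/t).$$
Since $vx/t=vBs/\sqrt t$, this proves the claim in the first case.

*Suppose $G_t>8x$.* The round is of type (a) and $W_t\le-G_t/2$, so $\Psi_t=\pi_t=0$. Since $2x/t\le G_t/4$ and $\xi\ge0$,
$$\Psi_{t+1}\le\frac{(\langle c_t,\hat\ell_t\rangle-G_t/4)_+^2}{2x}\le\frac{\langle c_t,\hat\ell_t\rangle^6}{2x\,(G_t/4)^4}.$$
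By (8) and $\beta_t\le x$, its conditional expectation is $O((vx/t)(x/G_t)^4)$. Here $x/G_t=s/\gamma_t$. ∎

### B.3 Integration over scales

Since $\hat L_{t_0}\ge0$, we have $W_{t_0}\le4s\beta_{t_0}+\langle b,\hat L_{t_0}\rangle$ for any fixed $b\in\mathcal A^*$. Thus $\mathbb E\Psi_{t_0}\lesssim sR$ by (5). Put $R'=\mathbb E\sum_t\Delta(c_t)$, which does not depend on $s$. Summing Lemma B.3 gives
$$\mathbb E\sum_t\pi_t\Delta(y_t)\lesssim sR+R'+\mathbb E\sum_t\frac{vBs}{\sqrt t}\min\{1,s/\gamma_t\}^4.\tag{11}$$
By (10), the left side is at least $\delta\,\mathbb E\sum_t\mathbf 1[\gamma_t\le s]$.

Write $U=U_n$. The function $s^4U(s)$ is nondecreasing and $s^2U(s)$ is nonincreasing. Hence, for $\gamma\ge1$,
$$\int_\gamma^\infty\frac{U(s)}s\,ds\ge\frac{U(\gamma)}4,\qquad\int_1^\infty U(s)\,ds\le1,\qquad\int_1^\infty U(s)\min\{1,s/\gamma\}^4ds\le2\gamma U(\gamma).$$
Multiply (11) by $U(s)/s$ and integrate over $s\ge1$. For an absolute constant $K_1$, we obtain
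$$\delta\,\mathbb E\sum_tU(\gamma_t)\le K_1(R+R'+\mathcal E),\qquad\mathcal E:=\mathbb E\sum_t\frac{vB}{\sqrt t}\,\gamma_tU(\gamma_t).\tag{12}$$

Let $\theta_t=\delta\sqrt t/(2K_1vB)$. Separating the cases $\gamma_t\le\theta_t$ and $\gamma_t>\theta_t$ gives
$$\frac{vB}{\sqrt t}\gamma_tU(\gamma_t)\le\frac{\delta\,U(\gamma_t)}{2K_1}+\frac{vB}{\sqrt t}\min\{1,\theta_t^{-1},n^2\theta_t^{-3}\}.$$
The last term is decreasing in $t$. Its sum is at most its integral over $(0,\infty)$, which equals $4K_1v^2B^2(3/2+\log n)/\delta$. Substituting into (12), absorbing the first term and using $\delta\ge\Delta$, we get
$$\delta\,\mathbb E\sum_tU_n(\gamma_t)+\mathcal E\lesssim R+R'+\frac{v^2B^2\log n}\delta.\tag{13}$$

It remains to show that $R'\lesssim R$ for Reference II. Apply (13) to Reference I with $n=1$. There $R'=0$, so $\mathcal E\lesssim R$. At scale $s=1$, the last term of (11) is at most $\mathcal E$. Consequently,
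$$\mathbb E\sum_t\pi_t\Delta(y_t)\lesssim R\qquad\text{for Reference I with }s=1.\tag{14}$$

If the point $c_t$ of Reference II is an optimal action, then $\Delta(c_t)=0$. Otherwise it is exactly the point $y_t$ in (14), and
$$V_{\beta_t}^{S_\Delta}(\hat L_t)\le\min_{b\in\mathcal A^*}\langle b,\hat L_t\rangle.$$
This inequality forces $\pi_t=1$ in (14). Hence $R'\lesssim R$ for Reference II, and (13) proves the theorem. ∎

## Appendix C: Proof of Theorem 3.1: hybrid perturbations

**Lemma C.1.** *Under (3), for all $I\subseteq[d]$ and $\gamma\ge1$,*
$$\Pr[Y_I\ge h\gamma]\lesssim\gamma^{-4}+\frac{|I|}d\,\gamma^{-2}.$$

*Proof.* Let $X$ be the sum of the $m$ largest $X_j$. Then $\mathbb Ee^{X/2}\le\binom dm2^m\le e^{2h}$. For $\gamma\ge8$, it follows that $\Pr[X\ge h\gamma/2]\le e^{2-\gamma/4}$.

Let $N=\sum_{j\in I}N_j$. This is binomial with mean $|I|/d\le1$, so $\mathbb EN^3\le5|I|/d$. Conditioning on the $N_j$ and taking a union bound,
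$$\Pr\Big[\sum_{j\in I}N_jP_j\ge\gamma/2\Big]\le\mathbb E\big[N(2N/\gamma)^2\big]\le\frac{20|I|}{d\gamma^2}.$$
The claim follows from $Y_I\le X+h\sum_{j\in I}N_jP_j$. ∎

### C.1 Adversarial regret

The distribution in (3) is a mixture of shifted exponential distributions, so its hazard function is at most $1$. Lemma C.1 gives $\mathbb EY\lesssim h$. Lemma A.1 now yields $\mathrm{Reg}(T)\lesssim m\sqrt{d\Lambda T}$.

### C.2 Exploration

Set $B=\sigma h=m\sqrt{d\Lambda}$, so that $1/\eta_t=\beta_t/h$ and $B^2/d=mh$. By Lemma C.1, there is an absolute constant $K_0\ge1$ with $\Pr[Y\le K_0h]\ge1/2$.

Let $j\in a$. If $r_j>\eta_tg_t(a)+Y_{[d]\setminus\{j\}}$, then $a$ beats every action that omits $j$, so $j$ is selected. By independence,
$$w_{t,j}\ge\frac1{2d}\Big(K_0+\frac{g_t(a)}{\beta_t}\Big)^{-2}\ge\frac{mht}{2K_0^2\,(g_t(a)+\beta_t)^2}.$$
Thus Theorem 3.3 applies with $v=2K_0^2$ and $R\lesssim m^2d\Lambda/\Delta+C$.

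### C.3 Stochastic regret

Let $\delta$ range over the numbers $2^k\Delta$, $k\ge0$, with $S_\delta\ne\emptyset$. There are at most $\log_2(2m/\Delta)$ of them. Put
$$p_t(\delta)=\Pr_t[\delta\le\Delta(a_t)<2\delta],\qquad J_\delta=\{j\in J:\Delta_j<2\delta\}.$$
Let $\chi_t$ indicate that no leader is optimal. On that event $\gamma_t(\Delta)=1$, so $\chi_t\le U_1(\gamma_t(\Delta))$.

Choose a leader $b$, optimal if possible. If $\delta\le\Delta(a_t)<2\delta$, then
$$\sum_{j\in a_t\setminus b}r_{t,j}\ge\eta_t\min_{a\in S_\delta}g_t(a).$$
When $b$ is optimal, we also have $a_t\setminus b\subseteq J_\delta$.

Write $\gamma=\gamma_t(\delta)$. If $\gamma>1$, the right side above equals $h\gamma$, and Lemma C.1 gives the first line below. That line is trivial if $\gamma=1$. The second line uses $\gamma^{-2}\le U_n(\gamma)+n^{-2}$.
$$
\begin{aligned}
p_t(\delta)&\lesssim\gamma^{-4}+\Big(\frac{|J_\delta|}d+\chi_t\Big)\gamma^{-2}\\
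&\le U_1(\gamma)+\frac{|J_\delta|}d\Big(U_{\sqrt T}(\gamma)+\frac1T\Big)+U_{\sqrt{\delta/\Delta}}(\gamma)+\frac\Delta\delta\,\chi_t.
\end{aligned}
$$
Apply Theorem 3.3 to the three $U$ terms and to $\chi_t$. Since $\delta\le m\le R$ and $\log(\delta/\Delta)/\delta\le1/\Delta$,
$$\delta\,\mathbb E\sum_{t=t_0}^Tp_t(\delta)\lesssim R+\frac{|J_\delta|}d\cdot\frac{v^2B^2\log T}\delta.\tag{15}$$

Finally, $\sum_\delta|J_\delta|/\delta\le4\sum_{j\in J}1/\Delta_j$, and the rounds before $t_0$ cost at most $R$ by (5). Summing (15) over $\delta$ and using (1) completes the proof. ∎

## Appendix D: Proofs for general Fréchet-type perturbations

In this appendix, hidden constants may depend on $\mathcal D$.

### D.1 Proof of Proposition 2.2

Base arm $3$ is selected exactly when $r_3-\lambda_3>\max\{r_4,\,c+r_1-r_2\}$. The density $f$ is bounded and this threshold has a density. At $\lambda_3=0$ and for $c\ge1$, we therefore have
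$$-\phi_3'=\mathbb Ef(\max\{r_4,\,c+r_1-r_2\})\ge\Pr[r_2-r_1>c]\int_0^\infty f(u)^2du\gtrsim c^{-2}.$$
On the other hand, $\phi_3\le\Pr[|r_1|+|r_2|+|r_3|>c]\lesssim c^{-2}$. ∎

### D.2 Proof of Theorem 4.1

We first bound the tail of $Y$ by the usual Hoffmann-Jørgensen argument. For $y>0$, put $Z=\sum_j(|r_j|-y/(2m))_+$. Then $Y\le y/2+Z$, and Markov's inequality gives $\Pr[Z\ge y/6]\le12c_2md/y^2$.

Suppose $Z\ge y/2$ and all $|r_j|\le y/6$. The first partial sum of $Z$ that reaches $y/6$ is at most $y/3$, so the remaining terms also sum to at least $y/6$. By independence, this event has probability at most $\Pr[Z\ge y/6]^2$. Hence
$$\Pr[Y\ge y]\lesssim\frac d{y^2}+\Big(\frac{md}{y^2}\Big)^2.\tag{16}$$
In particular $\mathbb EY\lesssim\sqrt{md}$, and Lemma A.1 gives the adversarial bound.

Put $B=\max\{m,\sigma\sqrt{md}\}$. A base arm $j\in a$ is selected whenever $r_j>\eta_tg_t(a)+2Y_{[d]\setminus\{j\}}$. Since $\Pr[Y\le2\,\mathbb EY]\ge1/2$,
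$$w_{t,j}\ge\frac{c_1}{2\,(1+\eta_tg_t(a)+4\,\mathbb EY)^2}\gtrsim\frac{\sigma^2t}{(g_t(a)+B\sqrt t)^2}.\tag{17}$$
The policy is thus $(B,v)$-exploring with $v\lesssim1+mh/\sigma^2$.

If $\gamma=\gamma_t(\delta)>1$, playing an action of $S_\delta$ requires $2Y\ge\gamma B/\sigma$. By (16),
$$p_t(\delta)\lesssim\gamma^{-4}+\frac{d\sigma^2}{B^2}\gamma^{-2}.$$
As in Appendix C.3, (15) follows with $|J_\delta|/d$ replaced by $d\sigma^2/B^2\le1$. Summing over $\delta$ gives
$$\mathrm{Reg}(T)\lesssim\frac{v^2\sigma^2d\log T}\Delta+R\log\frac{2m}\Delta.$$
Since $v\sigma\lesssim\sigma+m^2\Lambda/\sigma$, this is the stated bound. ∎

## Appendix E: Proof of Theorem 4.2: lower bound

Put $\epsilon=\Delta/m$ and $\kappa=\kappa(\mathcal D)\ge1$. Fix one chain. Let $q_t$ be the conditional probability of playing a path in it, and let $G_t$ be the smallest estimated gap among its paths. We show that for all sufficiently large integers $\tau$,
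$$\sum_{t=\tau}^{2\tau-1}\mathbb Eq_t\gtrsim\frac m{\kappa\epsilon^2}.\tag{18}$$
Multiplying by $\Delta$ and summing over the $K\ge d/(3m)$ chains and over dyadic time blocks then proves the theorem. Below, the notations $O$, $\Omega$ and $o$ refer to $\tau\to\infty$, with the instance and the policy fixed.

### E.1 Some pair of parallel edges has close estimates

Let $D_{t,l}$ be the difference between the cumulative estimates of the two edges in pair $l$. Each $D_{t,l}$ is a martingale in $t$. Let $a^*$ be the optimal path. Using $\min\{u,u'\}=(u+u'-|u-u'|)/2$ in each pair, we obtain
$$0\le\mathbb EG_t=(t-1)\Delta-\frac12\sum_{l=1}^m\mathbb E|D_{t,l}|+\mathbb E\,g_t(a^*).$$
The regret is nonnegative, so Lemma A.1 gives $\mathbb E\,g_t(a^*)=O(\sqrt t)$.

For large $\tau$, some pair therefore has $\mathbb E|D_{2\tau,l}|\le6\epsilon\tau$. Fix this pair and drop the index $l$. Since $|D_t|$ is a submartingale,
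$$\mathbb E|D_t|\le6\epsilon\tau\qquad(t\le2\tau).\tag{19}$$

### E.2 Close estimates require frequent observation

Let $\omega_t$ be the smaller of the selection probabilities of these two edges. For $u>0$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=\frac1{2u}\mathbf 1_{[-2u,2u]}$. This function is convex and satisfies $0\le\psi(D)\le|D|$. For $|D|\le u$,
$$\psi(D+z)-\psi(D)-\psi'(D)z\ge\tfrac14\min\{z^2/u,\,|z|\}.$$

With conditional probability at least $\omega_t/4$, the less likely edge is selected, has loss $1$, and has resampling count at least $1/(2\omega_t)$. The other edge is then not selected, so $|D_{t+1}-D_t|\ge1/(2\omega_t)$. The linear term has mean zero, and hence
$$\mathbb E_t\psi(D_{t+1})-\psi(D_t)\ge\frac1{64}\mathbf 1[|D_t|\le u]\min\Big\{1,\frac1{u\omega_t}\Big\}.$$
From now on, draw $t$ uniformly from $\{\tau,\dots,2\tau-1\}$, independently of the run. Summing the last inequality and using (19) gives
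$$\mathbb E\Big[\mathbf 1[|D_t|\le u]\min\Big\{1,\frac1{u\omega_t}\Big\}\Big]\le384\epsilon.\tag{20}$$

Put $u_0=60\epsilon\tau$ and $\omega_*=1/(3840\,\epsilon u_0)$, and recall that $3840\epsilon\le1$. Each of the following events has probability at most $1/10$:

- $|D_t|>u_0$, by (19) and Markov's inequality;
- $|D_t|\le u_0$ and $\omega_t\le\omega_*$, by (20) with $u=u_0$;
- $|D_t|\le\tau^{3/4}$ and $\omega_t\le\tau^{-3/4}$, by (20) with $u=\tau^{3/4}$.

Thus, with probability at least $7/10$,
$$\omega_t>\omega_*\qquad\text{and}\qquad\big(|D_t|>\tau^{3/4}\ \text{ or }\ \omega_t>\tau^{-3/4}\big).\tag{21}$$

### E.3 Each observation costs of order $m$ visits to the chain

We claim that for large $\tau$, (21) implies $q_t\ge m\omega_*/(129\kappa)$. We may assume $q_t\le m\omega_*=O(1/\tau)$, since otherwise the claim holds.

Then $\omega_t\le q_t\le\tau^{-3/4}$, so (21) gives $|D_t|>\tau^{3/4}$. Let $a$ be the estimated best path in the chain. Applying (17) to any of its edges gives $G_t=\Omega(\tau)$. Hence $y:=\eta_tG_t$ and $\eta_t|D_t|$ both tend to infinity, uniformly over the histories under consideration.

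For each of the $m$ edges $j\in a$, consider the event that $r_j>2y$ and $\sum_{i\ne j}|r_i|<y$. These events are disjoint, and the event indexed by $j$ forces $j$ to be selected. Therefore
$$q_t\ge(1-o(1))\,m\Pr[r>2y].\tag{22}$$

Let $r'$ and $r''$ be the perturbations of our fixed pair. The edge with the larger estimate can be selected only if $\sum_i|r_i|\ge y$ and $|r'|+|r''|\ge\eta_t|D_t|$. So either $|r'|+|r''|\ge y/2$, or two independent events occur:

- the other absolute perturbations sum to at least $y/2$, which has probability $O(y^{-2})$;
- $|r'|+|r''|\ge\eta_t|D_t|$, which has probability $o(1)$.

It follows that
$$\omega_t\le2\Pr[|r|\ge y/4]+o(y^{-2}).\tag{23}$$

By the definition of $\kappa$, (22) and (23) give $q_t\ge(1-o(1))\,m\omega_t/(128\kappa)$. Since $\omega_t>\omega_*$, the claim follows. Averaging over $t$,
$$\sum_{t=\tau}^{2\tau-1}\mathbb Eq_t\ge\frac7{10}\cdot\frac{\tau m\omega_*}{129\kappa}\gtrsim\frac m{\kappa\epsilon^2},$$
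which is (18). ∎
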